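# Learning Kernel Perceptrons on Noisy Data in Nearly Optimal Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stempfel & Ralaivola (2007) showed that a halfspace of margin $\gamma$ in a Hilbert space can be learned to error $\varepsilon$ under classification noise of rate $\eta$, with polynomial sample size and running time. We determine the running time up to logarithmic factors when $\eta$ is bounded away from zero. Our algorithm draws $m=O\big((\eta+\varepsilon)\gamma^{-2}\varepsilon^{-2}(1-2\eta)^{-2}\big)$ examples, as the best known efficient learners do. When run with a kernel, those learners spend on the order of $m^2$ kernel evaluations. Ours takes total time $\tilde O(m/\gamma^2)$ and returns a kernel perceptron with $O(1/\gamma^2)$ support vectors. It also handles Massart noise and an unknown noise rate. Conversely, we prove without any complexity assumption that $\Omega\big(\gamma^{-4}\varepsilon^{-2}(1-2\eta)^{-2}\big)$ kernel evaluations are necessary. This holds for any sample size, and for any classifier that is a function of the kernel values between the test point and the training points.

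**Keywords:** Kernel Classifier, Classification Noise, Massart Noise, Perceptron, Kernel Thinning, Query Complexity

## 1 Introduction

On clean data of margin $\gamma$, the kernel perceptron makes at most $1/\gamma^2$ updates. Each example therefore costs at most $1/\gamma^2$ kernel evaluations, in training and in prediction. Label noise destroys this property. A noise-tolerant perceptron keeps updating on a constant fraction of the examples, so its kernel expansion grows with the sample and its running time becomes quadratic.

Stempfel & Ralaivola (2007) used random projections to show that noisy learning in a Hilbert space takes polynomially many examples and polynomial time, whatever the dimension. The first polynomial has since been brought down to about $1/(\gamma\alpha)^2$, where $\alpha$ is the excess error on the noisy labels (Diakonikolas *et al.*, 2023; Kontonis *et al.*, 2023). The same bound holds under Massart noise (Chandrasekaran *et al.*, 2024; Diakonikolas & Zarifis, 2024). Run with a kernel, these algorithms need about $1/(\gamma\alpha)^4$ kernel evaluations.

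This work concerns the second polynomial. We show that noisy examples can be processed at the same cost per example as clean ones, up to logarithms. The running time drops to $\tilde O(\gamma^{-4}\alpha^{-2})$, and we prove that it cannot be lowered further by more than logarithmic factors.

Section 2 gives the setting and the results. Section 3 describes and analyzes the algorithm. Section 4 proves the lower bound. Section 5 discusses earlier work and the origin of the tools we use.

## 2 Problem Setting and Main Result

**Remark 1** (Conventions)**.** The input space $\mathcal X$ is a separable real Hilbert space, such as the feature space of a Mercer kernel. An algorithm sees the labels of its examples, but accesses the points only through *kernel evaluations* $\mathbf x_i\cdot\mathbf x_j$. Drawing an example, evaluating the kernel, tossing a biased coin and performing an arithmetic operation each take unit time. We set $\operatorname{sgn}(0)=0$ and $t_+=\max(t,0)$.

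### 2.1 Noisy Perceptrons in Hilbert Spaces

**Definition 1** (Noisy distributions with a margin)**.** Let $\gamma\in(0,1]$, $\eta\in[0,1/2)$ and $\beta=1-2\eta$. A distribution $D$ of pairs $(\mathbf x,y)\in\mathcal X\times\{-1,+1\}$ with $\|\mathbf x\|\le1$ has *margin $\gamma$ and Massart noise $\eta$* if there is a unit vector $\mathbf w^*$ such that, almost surely,
$$|\mathbf w^*\cdot\mathbf x|\ge\gamma,\qquad E[y\mid\mathbf x]=\beta(\mathbf x)f(\mathbf x),\qquad \beta(\mathbf x)\ge\beta,$$
where $f(\mathbf x)=\operatorname{sgn}(\mathbf w^*\cdot\mathbf x)$. In words, each label is flipped with a probability that may depend on the point and is at most $\eta$ (Massart & Nédélec, 2006). The case $\beta(\mathbf x)\equiv\beta$ is *uniform classification noise*, or CN (Angluin & Laird, 1988).

For $\mathbf v\in\mathcal X$, put
$$\rho(\mathbf v)=E[y\operatorname{sgn}(\mathbf v\cdot\mathbf x)],\qquad \operatorname{err}(\mathbf v)=\frac{1-\rho(\mathbf v)}2 .$$
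Thus $\operatorname{err}$ is the error on noisy labels, with a tie counted as half an error. The *clean error* of $\mathbf v$ is $\Pr[f(\mathbf x)\,\mathbf v\cdot\mathbf x\le0]$. Under CN,
$$\operatorname{err}(\mathbf v)\ge\eta+\tfrac\beta2\Pr[f(\mathbf x)\,\mathbf v\cdot\mathbf x\le0].\tag{1}$$

Our starting point is the following result.

**Theorem 1** (Stempfel & Ralaivola (2007), Theorem 2)**.** *Under CN, clean error $\varepsilon$ can be reached with probability $1-\delta$ using a sample size and a running time polynomial in $1/\varepsilon$, $1/\delta$, $1/\beta$ and $1/\gamma$, independently of the dimension of $\mathcal X$.*

Those authors fold each example into the single vector $y\mathbf x/\|\mathbf x\|$. Multiplying that vector by a random sign, and taking the sign as its label, gives an instance of Definition 1. Our upper bounds therefore apply to their formulation.

### 2.2 Main Result: Sparse Perceptrons in Nearly Optimal Time

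**Theorem 2** (Fast learning of noisy kernel perceptrons)**.** *There is an algorithm with the following property. Let $\alpha,\delta\in(0,1)$, let $D$ have margin $\gamma$ and Massart noise $\eta$, and put*
$$m=\frac{\eta+\alpha}{\gamma^2\alpha^2}\ln\frac2\delta,\qquad L=\ln\frac{e}{\gamma\alpha\delta}.$$
*Given $\gamma,\eta,\alpha,\delta$, the algorithm draws $O(m)$ examples and runs in time $O(mL^4/\gamma^2)$. It returns a sum $\mathbf v$ of at most $\lceil490/\gamma^2\rceil$ training points with coefficients $\pm1$. With probability at least $1-\delta$, $\operatorname{err}(\mathbf v)\le\eta+\alpha$.*

*If $\eta$ is not given, the same holds with $m=\gamma^{-2}\alpha^{-2}\ln(2/\delta)$.*

Taking $\alpha=\beta\varepsilon/2$ and using (1) gives the following improvement of Theorem 1.

**Corollary 1.** *Under CN, a kernel perceptron with $O(1/\gamma^2)$ support vectors and clean error at most $\varepsilon$ can be learned with probability $1-\delta$ from*
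$$O\Big(\frac{(\eta+\varepsilon)\ln(2/\delta)}{\gamma^2\varepsilon^2(1-2\eta)^2}\Big)\ \text{ examples, in time }\ \tilde O\Big(\frac{\eta+\varepsilon}{\gamma^4\varepsilon^2(1-2\eta)^2}\Big).$$

For the converse we charge for kernel evaluations only.

**Definition 2** ($Q$-query learner)**.** A $Q$-query learner receives the labels of $m$ independent examples, where $m$ is any finite number. It adaptively reads at most $Q$ entries $\mathbf x_i\cdot\mathbf x_j$ of their Gram matrix and returns a function $F:\mathbb R^m\to\{-1,+1\}$. Its classifier is $\mathbf x\mapsto F(\mathbf x\cdot\mathbf x_1,\dots,\mathbf x\cdot\mathbf x_m)$. It may use randomness and unlimited computation.

This covers kernel expansions of any length, random projection classifiers, and any combination of such classifiers.

**Theorem 3** (Lower bound)**.** *For every $\eta_0\in(0,1/2)$ there is $c_0>0$ such that the following holds. Let $\dim\mathcal X=\infty$, $\eta\in[\eta_0,1/2)$, $0<\gamma\le1/6$ and $0<\varepsilon\le\eta_0/400$. For every $Q$-query learner with*
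$$Q\le\frac{c_0}{\gamma^4\varepsilon^2(1-2\eta)^2},$$
*there is a distribution on unit vectors, with margin $\gamma$ and CN rate $\eta$, on which the learner fails with probability greater than $1/3$. Here failure means that its classifier disagrees with $f$ on mass greater than $\varepsilon$.*

Table 1 summarizes the comparison.

| | Examples | Kernel evaluations | Support vectors |
|---|---|---|---|
| Theorem 1 | polynomial | polynomial | polynomial |
| Learners of 2023–2024, run with a kernel | $\gamma^{-2}\alpha^{-2}$ | $\gamma^{-4}\alpha^{-4}$ | $\gamma^{-2}\alpha^{-2}$ |
| Theorem 2 | $\gamma^{-2}\alpha^{-2}$ | $\gamma^{-4}\alpha^{-2}$ | $\gamma^{-2}$ |
| Necessary (Theorem 3, Remark 2) | | $\gamma^{-4}\alpha^{-2}$ | $\gamma^{-2}$ |

Table 1: Orders of magnitude for $\eta\ge\eta_0$ and $\alpha\asymp(1-2\eta)\varepsilon$, with logarithms omitted.

## 3 Combining a Lazy Perceptron and Kernel Thinning

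This section proves Theorem 2. The algorithm keeps two vectors. The *accumulator* $\mathbf w$ receives all the noisy updates and is rarely evaluated. The *classifier* $\mathbf v$ is evaluated on every example and is rarely changed. Updates are computed from $\mathbf v$ and added to $\mathbf w$. The classifier is corrected only when a spot check finds it far from $\mathbf w$.

In Section 3.1 we show that $O(1/\gamma^2)$ corrections suffice, even when the spot checks are inaccurate. In Section 3.2 we use this tolerance to store $\mathbf w$ in compressed form. Section 3.3 puts the two together.

### 3.1 Perceptron Learning with Rare Corrections

Let $\kappa=1+4\eta/\alpha$ if $\eta$ is given, and $\kappa=3/\alpha$ otherwise. In both cases $1\le\kappa\le3/\alpha$ and $\eta+\alpha\le\kappa\alpha$. Set
$$s=\frac1{4\kappa},\qquad \Phi_0=\frac{49}{\gamma^2},\qquad K=\lceil10\Phi_0\rceil,\qquad k=\lceil80\kappa^2\Phi_0\rceil,\qquad N=\Big\lceil\frac{240\kappa\Phi_0}\alpha\Big\rceil .$$

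**Algorithm 1** (Lazy perceptron)**.** Start from $\mathbf w=\mathbf v=\mathbf 0$. In each of $N$ rounds, draw two fresh examples $(\mathbf x,y)$ and $(\mathbf x',y')$, and compute $p=\mathbf v\cdot\mathbf x$. Then do one of the following.

- With probability $2s$, perform a **check**. Obtain a number $\omega$ with $|\omega-\mathbf w\cdot\mathbf x|\le1$. If $|\omega-p|>2$, make the *correction* $\mathbf v\leftarrow\mathbf v+\operatorname{sgn}(\omega-p)\,\mathbf x$.
- Otherwise, **accumulate**. Let $\Lambda=\beta$ if $\eta$ is given, and $\Lambda=y'\operatorname{sgn}(\mathbf v\cdot\mathbf x')+\alpha$ if it is not. Put
$$A=\frac{y-\Lambda\operatorname{sgn}(p)}{3(1+|p|)}\in[-1,1].$$
Let $a=\operatorname{sgn}(A)$ with probability $|A|$, and $a=0$ otherwise. If $a\ne0$, make the *insertion* $\mathbf w\leftarrow\mathbf w+sa\mathbf x$.

Return all the values taken by $\mathbf v$.

The number $\omega$ may depend in any way on the past and on $\mathbf x$.

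**Definition 3** (Good vector)**.** A vector $\mathbf v$ is *good* if $|\rho(\mathbf v)|\ge\beta-\alpha$. In that case one of $\pm\mathbf v$ has error at most $\eta+\alpha/2$.

The first lemma adapts the separation inequality of Chandrasekaran *et al.* (2024). The sign property in its first part is what will absorb the difference between $\mathbf v$ and $\mathbf w$.

**Lemma 1.** *Consider an accumulation round in which $\mathbf v$ is not good, and condition on the past. Let $\bar a(\mathbf x)=E[a\mid\mathbf x]$, $\lambda=E[\Lambda]$ and $g=(\lambda-\rho(\mathbf v))/3$. Then:*

1. *$\bar a(\mathbf x)f(\mathbf x)=|\bar a(\mathbf x)|\le1$;*
2. *$E[\bar a(\mathbf x)(f(\mathbf x)-p)]\ge g\ge\alpha/3$;*
3. *$\Pr[a\ne0]\le\kappa g$.*

*Proof.* Write $\rho=\rho(\mathbf v)$, $\sigma=\operatorname{sgn}(p)$ and $f=f(\mathbf x)$. We have $|\rho|<\beta-\alpha$, and $\lambda$ equals $\beta$ or $\rho+\alpha$. In both cases $|\lambda|\le\beta\le\beta(\mathbf x)$ and $g\ge\alpha/3$. Since $\Lambda$ is independent of $(\mathbf x,y)$,
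$$\bar a=f\cdot\frac{\beta(\mathbf x)-\lambda\sigma f}{3(1+|p|)},$$
which gives part 1.

For part 2, the quantity $3\bar a(f-p)$ equals
$$\begin{cases}(\beta(\mathbf x)-\lambda)\dfrac{1-|p|}{1+|p|}\ \ge\ \lambda-\beta(\mathbf x)&\text{if }\sigma=f,\\[2mm] \lambda+\beta(\mathbf x)&\text{if }\sigma=-f,\\[1mm] \beta(\mathbf x)\ \ge\ \lambda&\text{if }\sigma=0.\end{cases}$$
So it is always at least $\lambda-\beta(\mathbf x)f\sigma$, whose expectation is $\lambda-\rho=3g$.

For part 3, if $\eta$ is not given then $\kappa g=1$. If it is given, then
$$3E|A|\le E|y-\beta\sigma|=1-\beta\rho=(1-\beta^2)+\beta(\beta-\rho)\le4\eta+3g\le3\kappa g.\qquad\square$$

The next lemma is the core of the analysis.

**Lemma 2.** *With probability at least $7/10$, Algorithm 1 reaches a good $\mathbf v$ after at most $K$ corrections and at most $k$ insertions.*

*Proof.* Let $\mathbf u=7\mathbf w^*/\gamma$, so that $f(\mathbf x)\,\mathbf u\cdot\mathbf x\ge7$ almost surely. Put $\mathbf z=\mathbf w-\mathbf v$ and
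$$\Phi=\|\mathbf w-\mathbf u\|^2+\|\mathbf z\|^2 .$$
Initially $\Phi=\Phi_0$. Fix a round that starts with a vector $\mathbf v$ that is not good, condition on the past, and set $\Gamma=E[(|\mathbf z\cdot\mathbf x|-3)_+]$.

*Accumulation.* Since $(\mathbf w-\mathbf u+\mathbf z)\cdot\mathbf x=p-\mathbf u\cdot\mathbf x+2\mathbf z\cdot\mathbf x$, the change in $\Phi$ satisfies
$$\Delta\Phi\le2sa\,(p-\mathbf u\cdot\mathbf x+2\mathbf z\cdot\mathbf x)+2s^2a^2 .$$
Part 1 of Lemma 1 gives
$$\bar a\,(p-\mathbf u\cdot\mathbf x)\le-\bar a\,(f-p)-6|\bar a|,\qquad 2\bar a\,\mathbf z\cdot\mathbf x\le6|\bar a|+2(|\mathbf z\cdot\mathbf x|-3)_+ .$$
The terms in $|\bar a|$ cancel. By parts 2 and 3,
$$E[\Delta\Phi\mid\text{accumulation}]\le-2sg+4s\Gamma+2s^2\kappa g\le-sg+4s\Gamma.\tag{2}$$

*Check.* Let $U$ be the indicator that a correction is made in this round. If $U=1$, then $|\mathbf z\cdot\mathbf x|>1$ and $\mathbf z\cdot\mathbf x$ has the sign of $\omega-p$. Hence $\Delta\Phi\le1-2|\mathbf z\cdot\mathbf x|$. Moreover $U=1$ whenever $|\mathbf z\cdot\mathbf x|>3$. In all cases $\Delta\Phi+U\le-2(|\mathbf z\cdot\mathbf x|-3)_+$, so
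$$E[\Delta\Phi+U\mid\text{check}]\le-2\Gamma.\tag{3}$$

A check has probability $2s\le1/2$. Combining (2) and (3),
$$E[\Delta\Phi+U]\le(1-2s)(-sg+4s\Gamma)-4s\Gamma\le-sg/2.\tag{4}$$

Let $\tau$ be the number of rounds completed when $\mathbf v$ first becomes good, with $\tau=N$ if this never happens. Summing (4) over the first $\tau$ rounds and using $\Phi\ge0$, we get
$$E\sum_{t\le\tau}U_t\le\Phi_0,\qquad E\sum_{t\le\tau}g_t\le\frac{2\Phi_0}s=8\kappa\Phi_0 .$$
By Lemma 1, it follows that $E[\tau]\le24\kappa\Phi_0/\alpha$, and that the expected number of insertions in these rounds is at most $8\kappa^2\Phi_0$.

By Markov's inequality, each of the following events has probability at most $1/10$: $\tau=N$; more than $K$ corrections occur by time $\tau$; more than $k$ insertions occur by time $\tau$. $\square$

### 3.2 Kernel Thinning and the Accumulator

The vector $\mathbf w$ may have $k\asymp\kappa^2/\gamma^2$ terms, which is too many to evaluate at each check. We replace it by a sketch with $\tilde O(\kappa/\gamma^2)$ terms. The sketch is a streaming form of the Compress scheme of Shetty *et al.* (2022). We give the analysis because our insertions depend on the sketch's own earlier answers.

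Put $c=2\ln(20(k+N))$, so that $c\ge\max(1,\log_2k)$. We use the randomized procedure Halve of Lemma 6 (see the Appendix). Given $2n$ vectors in the unit ball, it takes time $O(n^2)$ and fails with probability at most $2ne^{-c/2}$. If it does not fail, it keeps $n$ of the vectors. Twice the sum of the kept vectors minus the sum of all the vectors then equals $2\mathbf S$, where
$$E\big[e^{\mathbf x\cdot\mathbf S}\,\mathbf 1_{\text{no failure}}\big]\le e^{c\|\mathbf x\|^2/2}\qquad\text{for all }\mathbf x\in\mathcal X.\tag{5}$$

**Algorithm 2** (Sketch)**.** Let $\mu=2c^3ks^2$. Keep buffers indexed by $\ell=0,1,\dots$, where buffer $\ell$ has capacity $B_\ell=2\lceil2^\ell\mu\rceil$. An insertion puts $a\mathbf x$ into buffer $0$. Whenever buffer $\ell$ becomes full, apply Halve to it with fresh randomness, empty it, and move the kept vectors one at a time into buffer $\ell+1$. The sketch fails if a call to Halve fails. It represents the vector
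$$\hat{\mathbf w}=s\sum_\ell2^\ell\sum_{\mathbf b\in\text{buffer }\ell}\mathbf b .$$

**Lemma 3.** *Suppose the sketch receives at most $k$ insertions, chosen adaptively. Let $\mathbf w$ be $s$ times the sum of the vectors it has received so far.*

1. *The sketch fails with probability at most $2ke^{-c/2}$.*
2. *Fix a round, and let $\mathbf x$ lie in the unit ball and be independent of the past. The probability that, at the start of this round, the sketch has not failed and $|(\hat{\mathbf w}-\mathbf w)\cdot\mathbf x|>1$ is at most $2e^{-c/2}$.*
3. *The sketch holds $O(c+c^{3/2}ks)$ vectors at any time. Its total maintenance time is $O(k+c^4k^2s^2)$.*

*Proof.* A call to Halve on $2n$ vectors discards $n$ of them, and at most $k$ vectors can be discarded in all. A union bound gives part 1.

At most $k/2^\ell$ vectors ever enter buffer $\ell$. So this buffer is halved at most $k/(2^\ell B_\ell)\le k/(2\cdot4^\ell\mu)$ times, and at most $\log_2k\le c$ buffers are ever halved.

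A halving of buffer $\ell$ adds $s2^{\ell+1}\mathbf S$ to $\hat{\mathbf w}-\mathbf w$, and nothing else changes this difference. Let $V$ be the sum of $cs^24^{\ell+1}$ over the halvings made so far. Inequality (5) holds conditionally on everything that precedes a call. Hence, for each fixed $\mathbf x\in\mathcal X$,
$$\mathbf 1_{\text{no failure}}\cdot\exp\big((\hat{\mathbf w}-\mathbf w)\cdot\mathbf x-V\|\mathbf x\|^2/2\big)$$
is a supermartingale that starts at $1$. Each buffer contributes at most $2cks^2/\mu=c^{-2}$ to $V$, so $V\le1/c$ always.

Now take $\|\mathbf x\|\le1$ and apply this to $\pm c\mathbf x$. Markov's inequality bounds the probability in part 2 by $2e^{c/2-c}$. Integrating over the independent point $\mathbf x$ proves part 2.

Buffer $\ell$ holds at most $2+\min(2^{\ell+1}\mu,\,k/2^\ell)$ vectors, and it is empty for $\ell>\log_2k$. Summing over $\ell$ gives $O(c+\sqrt{k\mu})$ vectors. The time spent on buffer $\ell$ is $O(B_\ell k/2^\ell)=O(k\mu+k/2^\ell)$. Since $k\mu=2c^3k^2s^2$, part 3 follows. $\square$

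### 3.3 Proof of Theorem 2

A *run* is an execution of Algorithm 1 in which $\mathbf w$ is replaced by the sketch and $\omega=\hat{\mathbf w}\cdot\mathbf x$. The run stops early if the sketch fails, or if it is about to exceed $K$ corrections, $k$ insertions or $20sN$ checks. It returns the values that $\mathbf v$ has taken.

*A run finds a good vector with probability at least $1/2$.* Couple it with an execution that never stops early and feeds its first $k$ insertions to the sketch. This execution uses $\omega=\hat{\mathbf w}\cdot\mathbf x$ if the sketch has not failed and this value is within $1$ of $\mathbf w\cdot\mathbf x$. Otherwise it uses $\omega=\mathbf w\cdot\mathbf x$. Lemma 2 applies to it. Consider three bad events.

- The conclusion of Lemma 2 fails. This has probability at most $3/10$.
- The sketch fails, or the event in part 2 of Lemma 3 occurs in some round. This has probability at most $2(k+N)e^{-c/2}=1/10$.
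- There are more than $20sN$ checks. This has probability at most $1/10$, by Markov's inequality.

Outside these events, the run agrees with the coupled execution until a good vector appears.

*Cost of a run.* We have
$$N=O\Big(\frac{\kappa}{\alpha\gamma^2}\Big),\qquad sN=O\Big(\frac1{\alpha\gamma^2}\Big),\qquad ks=O\Big(\frac\kappa{\gamma^2}\Big),\qquad c=O(L).$$
Evaluating $\mathbf v$ costs $O(NK)$ in total. The checks cost $O(sN\cdot c^{3/2}\kappa/\gamma^2)$. Maintaining the sketch costs $O(c^4\kappa^2/\gamma^4)$. Since $\kappa\le3/\alpha$, each of these is $O(L^4\kappa/(\alpha\gamma^4))$.

*Selection.* Make $R=\lceil\log_2(2/\delta)\rceil$ independent runs. The candidates are the returned vectors and their negatives, at most $2R(K+1)$ in all. With probability at least $1-\delta/2$, some candidate has error at most $\eta+\alpha/2$. Draw
$$n_0=\Big\lceil\frac{48\kappa}\alpha\ln\frac{4R(K+1)}\delta\Big\rceil$$
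fresh examples and return a candidate of least empirical error.

The loss $(1-y\operatorname{sgn}(\mathbf v\cdot\mathbf x))/2$ lies in $[0,1]$, so the multiplicative Chernoff bounds apply. A candidate of error at most $\eta+\alpha/2$ has empirical error below $\eta+3\alpha/4$. A candidate of error above $\eta+\alpha$ has empirical error above $\eta+3\alpha/4$. Each of these statements fails with probability at most
$$\exp\Big(-\frac{n_0\alpha^2}{48(\eta+\alpha)}\Big)\le\frac\delta{4R(K+1)}.$$
By a union bound, the output has error at most $\eta+\alpha$ with probability at least $1-\delta$.

In both versions of the theorem, $m=\Theta(R\kappa/(\alpha\gamma^2))$. The number of examples is therefore $2RN+n_0=O(m)$, and the runs take time $O(mL^4/\gamma^2)$. The vectors returned by one run are the partial sums of a single list of at most $K$ signed points. Selection therefore takes time $O(RKn_0)=O(mL)$. $\square$

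**Remark 2** (Sparsity)**.** The number of support vectors is optimal up to a constant. The uniform distribution on $\lfloor1/\gamma^2\rfloor$ orthonormal positive points has margin $\gamma$. A kernel expansion of clean error at most $1/2$ must use at least half of these points.

**Remark 3** (Explicit vectors)**.** If the points are given as vectors of $\mathbb R^n$, no sketch is needed and the total time is $O(nmL)$, which is nearly linear in the input size. Under Massart noise this is $\tilde O(n\gamma^{-2}\alpha^{-2})$. The bounds stated by Diakonikolas & Zarifis (2024) and Chandrasekaran *et al.* (2024) are $\tilde O(n\gamma^{-2}\alpha^{-3})$ and $\tilde O(n\gamma^{-2}\alpha^{-4})$. The gain comes from having only $O(1/\gamma^2)$ candidates per run to validate.

## 4 A Matching Lower Bound on Kernel Evaluations

This section proves Theorem 3. The hard distribution has $M\asymp1/(\gamma^2\varepsilon)$ clusters, of which a few contain positive points. Informally, deciding the status of a cluster takes about $1/\beta^2$ of its examples, and finding the cluster of an example takes about $M$ queries. This suggests $M^2/\beta^2$ queries in all.

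Throughout this section, $C$ denotes constants that depend only on $\eta_0$. We bound the failure probability on average over a random target, so we may assume that the learner is deterministic.

### 4.1 The Hard Distributions

Let
$$d=\lfloor1/(27\gamma^2)\rfloor\ge1,\qquad M=\lfloor d/(100\varepsilon)\rfloor,\qquad P=100m^2 .$$
Then $M\ge d/(200\varepsilon)$, which gives
$$M\ge2d/\eta_0\qquad\text{and}\qquad M\ge1/(10800\gamma^2\varepsilon).\tag{6}$$
Take an orthonormal family of vectors $\mathbf e_j$, $\mathbf e_{j,t}$, with $0\le j\le M$ and $0\le t\le P$. To draw a point, choose an index $t$ uniformly in $\{1,\dots,P\}$ and, independently, one of the following *types*, where $1\le j\le M$.

| Type | Probability | Point |
|---|---|---|
| background | $1/2$ | $(\mathbf e_0+\sqrt2\,\mathbf e_{0,t})/\sqrt3$ |
| hub of cluster $j$ | $1/(4M)$ | $(\mathbf e_0+\mathbf e_j+\mathbf e_{j,0})/\sqrt3$ |
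| leaf of cluster $j$ | $1/(4M)$ | $(\mathbf e_0+\mathbf e_j+\mathbf e_{j,t})/\sqrt3$ |

Choose $\theta\in\{-1,0,+1\}^M$ uniformly among the vectors with exactly $d$ nonzero entries. Cluster $j$ is *active* if $\theta_j\ne0$. The target is the direction of
$$-\mathbf e_0+2\sum_{\theta_j=+1}(\mathbf e_j-\mathbf e_{j,0})+2\sum_{\theta_j=-1}\mathbf e_{j,0}.$$
In an active cluster, the leaves have clean label $\theta_j$ and the hub has clean label $-\theta_j$. All other points are negative. The displayed vector has squared norm at most $9d$, and its inner product with every point is $\pm1/\sqrt3$. The margin is therefore at least $1/\sqrt{27d}\ge\gamma$.

With probability at least $0.99$, the $m$ training examples have distinct indices $t$. In that case the Gram entry of two different examples depends only on their types. It is $1$ for two hubs of the same cluster, $2/3$ for any other pair within a cluster, and $1/3$ otherwise. In the *ideal game*, queries are always answered by this rule, and diagonal entries equal $1$.

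Let $\phi_j$ be the value of $F$ at the vector whose $i$th entry is $2/3$ if example $i$ is in cluster $j$, and $1/3$ otherwise. This is the prediction on every leaf of cluster $j$ whose index does not occur in the sample.

### 4.2 Information About One Cluster

Fix $\theta^\circ\in\{-1,0,+1\}^M$ with $d-1$ nonzero entries. For $j$ with $\theta^\circ_j=0$, let $\Pi_{j,\pm}$ be the law of the ideal game when the $j$th entry of $\theta^\circ$ is changed to $\pm1$.

We compare these laws with a reference law $\Pi_0$ that does not depend on $j$. Under $\Pi_0$ the clean labels follow $\theta^\circ$, except that each background example independently has clean label $+1$ with probability $1/(2M)$. Noise is then applied as usual. This law need not be linearly separable, since it serves only for comparison.

Fix $j$. We reveal more than the learner sees, and call the resulting record the *$j$-view*. Examples that lie in the background or in cluster $j$ start out *hidden*. At the start we reveal all the noisy labels, the set of hidden examples, and the types of all other examples. This information has the same law under $\Pi_0$, $\Pi_{j,+}$ and $\Pi_{j,-}$. Indeed, under each of them an example is hidden with clean label $+1$ with probability $1/(4M)$.

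Given this information, the types of the hidden examples are independent. For one such example, let $\nu_\pm\in\{\eta,1-\eta\}$ be the probability of its observed label given clean label $\pm1$, so that $\nu_++\nu_-=1$. The conditional probabilities of (background, hub, leaf) are proportional to
$$\begin{aligned}\Pi_{j,+}&:\ (2M\nu_-,\ \nu_-,\ \nu_+),\\ \Pi_{j,-}&:\ (2M\nu_-,\ \nu_+,\ \nu_-),\\ \Pi_0&:\ ((2M-1)\nu_-+\nu_+,\ \nu_-,\ \nu_-).\end{aligned}$$
Call the odds of cluster $j$ against the background the *activity* of the example. Put $b=\ln\frac{1-\eta}\eta$, so that $e^b\le1/\eta_0$ and $b\le\beta/\eta_0$. Any two numbers in $[\eta,1-\eta]$ are within a factor $e^b$ of each other. We obtain three facts.

- **(a)** Under all three laws, the activities lie in $[e^{-b}/M,\,e^b/M]$.
- **(b)** The probabilities of hub and of leaf, given membership in cluster $j$, differ between the laws by a factor of at most $e^b$.
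- **(c)** The activities under $\Pi_{j,+}$ and $\Pi_{j,-}$ are equal.

We next maintain a graph $G$ on the hidden examples, initially without edges. Let $\Delta=\lfloor\eta_0M/2\rfloor$. By (6), $\Delta\ge\max(1,\eta_0M/4)$, and also $\Delta e^b/M\le1/2$. A *single test* reveals the type of one hidden example. A query on two different examples is handled as follows.

1. If both are hidden and they are not adjacent, make a *pair test*, which reveals whether both lie in cluster $j$. If they do, it also reveals their types. If they do not, join them by an edge, and then apply a single test to any hidden example whose degree has reached $\Delta$.
2. If one is hidden and the other is known to lie in cluster $j$, apply a single test to the hidden one.
3. In every other case, the answer is already determined.

Examples whose types are revealed leave $G$ and are no longer hidden. If such an example lies in cluster $j$, its neighbors must be background examples, and they leave too. The $j$-view consists of the initial information and the outcomes of all tests. It determines every answer given to the learner, and hence determines $F$.

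The degrees of $G$ never exceed $\Delta$. At any time, the only condition that past tests impose on the hidden examples is that no edge has both ends in cluster $j$. So the set $Z$ of hidden examples in cluster $j$ follows the *hard-core law* on $G$: it is an independent set, with probability proportional to the product of its activities. Given $Z$, the hub or leaf types are independent and keep their original conditional probabilities.

**Lemma 4.** *Let $Q_j$ be the number of queries that involve an example of cluster $j$. The laws of the $j$-view satisfy*
$$\mathrm{KL}(\Pi_0\,\|\,\Pi_{j,\pm})\le C\beta^2\Big(\frac Q{M^2}+\frac{E_{\Pi_0}[Q_j]}M\Big).$$

*Proof.* Condition on the view before a test. Call an outcome *positive* if all the tested examples lie in cluster $j$. There is exactly one other outcome.

By (a) and Lemma 7 (see the Appendix), the probability that a given hidden example lies in $Z$ is at most $e^b/M$. It differs between the two laws by a factor of at most $e^{4b}$. For nonadjacent $i,i'$, the probability that both lie in $Z$ is a product of two such probabilities. The first is for $i$ in $G$, and the second is for $i'$ in $G$ with $i$ and its neighbors removed.

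Together with (b), this shows that the probabilities of each positive outcome differ by a factor of at most $e^{10b}$. Under either law, the positive outcomes have total probability at most $\pi$. Here $\pi=e^b/M$ for a single test and $\pi=(e^b/M)^2$ for a pair test, so $\pi\le1/2$. Bounding KL by $\chi^2$, the test contributes at most
$$\pi(e^{10b}-1)^2+2\pi^2(e^{10b}-1)^2\le C\beta^2\pi .$$

There are at most $Q$ pair tests. There are at most $2Q/\Delta\le8Q/(\eta_0M)$ single tests in case 1, and at most $Q_j$ in case 2. The chain rule for KL gives the claim. $\square$

**Lemma 5.** *Let $W$ be the fraction of active clusters $j$ with $\phi_j\ne\theta_j$. If $c_0$ is small enough, then $E[W]\ge0.45$ in the ideal game.*

*Proof.* Fix $\theta^\circ$. There are at least $M/2$ indices $j$ with $\theta_j^\circ=0$, and $\sum_jQ_j\le2Q$. By Lemma 4, the average over these $j$ of $\mathrm{KL}(\Pi_0\|\Pi_{j,\pm})$ is at most $C\beta^2Q/M^2$. By (6), this is at most $1/200$ when $c_0$ is small enough.

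Let $T_j$ be the total variation distance between the laws of the $j$-view under $\Pi_{j,+}$ and $\Pi_{j,-}$. By Pinsker's inequality, Jensen's inequality and the triangle inequality, the average of $T_j$ is at most $1/10$.

The prediction $\phi_j$ is a function of the $j$-view and of the final set $Z$. By (c), the conditional law of $Z$ given the view is the same under $\Pi_{j,+}$ and $\Pi_{j,-}$. Hence
$$\tfrac12\Pi_{j,+}[\phi_j\ne+1]+\tfrac12\Pi_{j,-}[\phi_j\ne-1]\ge\tfrac12(1-T_j).$$
A uniform $\theta$ together with a uniform active cluster $j$ can be generated by choosing $\theta^\circ$, then $j$, then the sign of $\theta_j$, each uniformly. Averaging the last inequality proves the lemma. $\square$

*Proof of Theorem 3.* Since $W\le1$, Lemma 5 gives $\Pr[W\ge0.1]\ge0.35/0.9>0.38$ in the ideal game. In the real game this probability is at least $0.37$. When $W\ge0.1$, the classifier disagrees with $f$ on mass at least
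$$\frac d{10}\cdot\frac1{4M}\Big(1-\frac mP\Big)\ge2\varepsilon .$$
So for some $\theta$ the learner fails with probability greater than $1/3$. $\square$

## 5 Related Work

Noise-tolerant perceptrons go back to Bylander (1994) and Blum *et al.* (1996). Stempfel & Ralaivola (2007) carried them to Hilbert spaces using the projections of Balcan *et al.* (2004).

The sample size in Theorem 2 is not new in order of magnitude. For CN it was obtained by Diakonikolas *et al.* (2023), including the improvement for small $\eta$, and by Kontonis *et al.* (2023). The former also give statistical query evidence that efficient learners need the quadratic dependence on $1/\alpha$. For Massart noise, error $\eta+\alpha$ was first reached in polynomial time by Diakonikolas *et al.* (2019), who also showed that minimizing a single convex surrogate does not reach it. Chandrasekaran *et al.* (2024) and Diakonikolas & Zarifis (2024) reduced the sample size to $\tilde O(\gamma^{-2}\alpha^{-2})$.

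Our update direction is that of the Perspectron of Chandrasekaran *et al.* (2024). What we add is its evaluation at a rarely changed sparse vector, the joint potential of Lemma 2, and the one-example substitute for $\beta$. The cited papers work with explicit vectors. The second row of Table 1 is the cost of their direct kernel implementation, and we know of no better published bound for this problem.

Projections alone do not give our running time. The projection of Balcan *et al.* (2004) uses on the order of $1/(\gamma^2\varepsilon)$ points to reach error $\varepsilon$. Projecting the sample on them already costs about $\gamma^{-4}\varepsilon^{-3}$ kernel evaluations at constant noise. Della Vecchia *et al.* (2020) study such projections for convex losses.

Cotter *et al.* (2012) bound the kernel running time needed to compete with the hinge loss of a reference classifier. Under CN that loss is at least $2\eta$, so their guarantee does not give error $\eta+\alpha$. Cotter *et al.* (2013) sparsify a trained classifier by imitating it with perceptron-like steps, and our corrections are an online relative of that idea. Randomly dropping small updates to keep a kernel expansion short appears in Zhang *et al.* (2013).

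The tools of Section 3.2 are known. Halve is the self-balancing walk of Alweiss *et al.* (2021), in the Hilbert space form of Dwivedi & Mackey (2021). The growing buffers come from Shetty *et al.* (2022). Thinning has been applied to regression by Gong *et al.* (2024), and van Rooyen *et al.* (2015) compress the noise-robust kernel mean classifier by herding.

Lower bounds on kernel evaluations from hidden block structure were proved by Cesa-Bianchi *et al.* (2015) for regularized and norm-constrained loss minimization. Fernandez *et al.* (2019) proved such bounds for ridge regression and clustering. Theorem 3 also uses hidden blocks, but it concerns the classification error of an arbitrary function of the kernel values, and it captures the dependence on $1-2\eta$.

## 6 Conclusion and Outlook

A noisy kernel perceptron can be trained with $\tilde O(1/\gamma^2)$ operations per example, and it can be as sparse as a noise-free one. For noise rates bounded away from zero, learning under CN takes $\tilde\Theta(\gamma^{-4}\varepsilon^{-2}(1-2\eta)^{-2})$ kernel evaluations, and the same order of total time suffices. The upper bound extends to Massart noise of unknown rate.

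Three questions remain. Theorem 3 does not settle the dependence on $\eta$ as $\eta\to0$. It also does not cover predictors that read further Gram entries of the training set after seeing each test point. Finally, we have not optimized the constants or the factor $L^4$, and the algorithm has not been tested numerically.

## Appendix

**Procedure Halve.** The input consists of $\mathbf b_1,\dots,\mathbf b_{2n}$ in the unit ball and a number $c\ge1$. Put $\mathbf d_i=(\mathbf b_{2i-1}-\mathbf b_{2i})/2$ and $\mathbf S_0=\mathbf 0$. For $i=1,\dots,n$:

- if $|\mathbf S_{i-1}\cdot\mathbf d_i|>c$, fail;
- otherwise draw $\xi_i\in\{-1,+1\}$ with mean $-\mathbf S_{i-1}\cdot\mathbf d_i/c$, and set $\mathbf S_i=\mathbf S_{i-1}+\xi_i\mathbf d_i$;
- keep $\mathbf b_{2i-1}$ if $\xi_i=+1$, and $\mathbf b_{2i}$ otherwise.

**Lemma 6** (after Alweiss *et al.* (2021) and Dwivedi & Mackey (2021))**.** *Halve takes time $O(n^2)$ and fails with probability at most $2ne^{-c/2}$. If it does not fail, twice the sum of the kept vectors minus the sum of all the vectors equals $2\mathbf S_n$. The vector $\mathbf S=\mathbf S_n$ satisfies (5).*

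*Proof.* The time bound and the identity are immediate. Let $I_i$ be the indicator that the first $i$ steps do not fail. We show by induction that $E[I_ie^{\mathbf x\cdot\mathbf S_i}]\le e^{c\|\mathbf x\|^2/2}$ for all $\mathbf x$. The case $i=0$ is clear.

Let $\tilde{\mathbf x}=\mathbf x-(\mathbf x\cdot\mathbf d_i)\mathbf d_i/c$. Since $\|\mathbf d_i\|^2\le1\le c$, we have $\|\tilde{\mathbf x}\|^2\le\|\mathbf x\|^2-(\mathbf x\cdot\mathbf d_i)^2/c$. Hoeffding's lemma for $\xi_i$ and the induction hypothesis give
$$E[I_ie^{\mathbf x\cdot\mathbf S_i}]\le e^{(\mathbf x\cdot\mathbf d_i)^2/2}\,E[I_{i-1}e^{\tilde{\mathbf x}\cdot\mathbf S_{i-1}}]\le e^{c\|\mathbf x\|^2/2}.$$
Now apply the bound for step $i-1$ with $\mathbf x=\pm\mathbf d_i$. By Markov's inequality, the first failure occurs at step $i$ with probability at most $2e^{c/2-c}$. $\square$

The last lemma rests on the standard recursion for the hard-core model (see Weitz, 2006).

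**Lemma 7.** *Let $G$ have maximum degree at most $\Delta$, where $\Delta e^b/M\le1/2$. Consider two hard-core laws on $G$ with all activities in $[e^{-b}/M,e^b/M]$. For each vertex $i$, the two values of $\Pr[i\in Z]$ are at most $e^b/M$ and are within a factor $e^{4b}$ of each other.*

*Proof.* Let $\zeta_i$ be the activity of $i$, and let $O_i(G)=\Pr[i\in Z]/\Pr[i\notin Z]$. If $i_1,\dots,i_r$ are the neighbors of $i$, then
$$O_i(G)=\zeta_i\Pr_{G-i}[i_1,\dots,i_r\notin Z]=\zeta_i\prod_{h=1}^r\frac1{1+O_{i_h}(G-\{i,i_1,\dots,i_{h-1}\})}.$$
In particular $O_i(G)\le e^b/M$.

We show by induction on the number of vertices that the two values of $\ln O_i(G)$ differ by at most $4b$. The two values of $\ln\zeta_i$ differ by at most $2b$. The map $t\mapsto\ln(1+e^t)$ has derivative at most $e^b/M$ wherever $e^t\le e^b/M$. So the total difference is at most $2b+\Delta(e^b/M)\,4b\le4b$.

Finally, $\ln\Pr[i\in Z]=\ln O_i-\ln(1+O_i)$ is a $1$-Lipschitz function of $\ln O_i$. $\square$

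## References

ALWEISS R., LIU Y. P. & SAWHNEY M. (2021). Discrepancy minimization via a self-balancing walk. In *Proc. of STOC*.

ANGLUIN D. & LAIRD P. (1988). Learning from noisy examples. *Machine Learning*, **2**.

BALCAN M.-F., BLUM A. & VEMPALA S. (2004). Kernels as features: on kernels, margins, and low-dimensional mappings. In *Proc. of ALT*.

BLUM A., FRIEZE A., KANNAN R. & VEMPALA S. (1996). A polynomial-time algorithm for learning noisy linear threshold functions. In *Proc. of FOCS*.

BYLANDER T. (1994). Learning linear threshold functions in the presence of classification noise. In *Proc. of COLT*.

CESA-BIANCHI N., MANSOUR Y. & SHAMIR O. (2015). On the complexity of learning with kernels. In *Proc. of COLT*. arXiv:1411.1158.

CHANDRASEKARAN G., KONTONIS V., STAVROPOULOS K. & TIAN K. (2024). Learning noisy halfspaces with a margin: Massart is no harder than random. In *Proc. of NeurIPS*. arXiv:2501.09851.

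COTTER A., SHALEV-SHWARTZ S. & SREBRO N. (2012). The kernelized stochastic batch perceptron. In *Proc. of ICML*. arXiv:1204.0566.

COTTER A., SHALEV-SHWARTZ S. & SREBRO N. (2013). Learning optimally sparse support vector machines. In *Proc. of ICML*.

DELLA VECCHIA A., DE VITO E., MOURTADA J. & ROSASCO L. (2020). The Nyström method for convex loss functions. arXiv:2006.10016.

DIAKONIKOLAS I., DIAKONIKOLAS J., KANE D. M., WANG P. & ZARIFIS N. (2023). Information-computation tradeoffs for learning margin halfspaces with random classification noise. In *Proc. of COLT*. arXiv:2306.16352.

DIAKONIKOLAS I., GOULEAKIS T. & TZAMOS C. (2019). Distribution-independent PAC learning of halfspaces with Massart noise. In *Proc. of NeurIPS*. arXiv:1906.10075.

DIAKONIKOLAS I. & ZARIFIS N. (2024). A near-optimal algorithm for learning margin halfspaces with Massart noise. In *Proc. of NeurIPS*. arXiv:2501.09691.

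DWIVEDI R. & MACKEY L. (2021). Kernel thinning. arXiv:2105.05842.

FERNANDEZ M., WOODRUFF D. P. & YASUDA T. (2019). Tight kernel query complexity of kernel ridge regression and kernel k-means clustering. In *Proc. of ICML*.

GONG A., CHOI K. & DWIVEDI R. (2024). Supervised kernel thinning. arXiv:2410.13749.

KONTONIS V., ILIOPOULOS F., TRINH K., BAYKAL C., MENGHANI G. & VEE E. (2023). SLaM: student-label mixing for distillation with unlabeled examples. In *Proc. of NeurIPS*.

MASSART P. & NÉDÉLEC É. (2006). Risk bounds for statistical learning. *Annals of Statistics*, **34**(5).

SHETTY A., DWIVEDI R. & MACKEY L. (2022). Distribution compression in near-linear time. In *Proc. of ICLR*. arXiv:2111.07941.

STEMPFEL G. & RALAIVOLA L. (2007). Learning kernel perceptrons on noisy data and random projections. A version appears in *Proc. of ALT*.

VAN ROOYEN B., MENON A. K. & WILLIAMSON R. C. (2015). Sparse robust classification via the kernel mean. arXiv:1506.01520.

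WEITZ D. (2006). Counting independent sets up to the tree threshold. In *Proc. of STOC*.

ZHANG L., YI J., JIN R., LIN M. & HE X. (2013). Online kernel learning with a near optimal sparsity bound. In *Proc. of ICML*.
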